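# The Limits of Residual Perturbation in Private Conditional Independence Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

The private generalized covariance measure (GCM) of Kalemaj, Kasiviswanathan and Ramdas tests whether $X \perp\!\!\!\perp Y\mid Z$ by adding noise to products of regression residuals. It needs an accurate fitting procedure whose residuals have bounded $\ell_1$-sensitivity, and its authors ask which procedures have such residuals. We study this question for regression functions in the unit ball of a reproducing kernel Hilbert space. For every invariant kernel, we characterize the best accuracy at each sensitivity by a convex program, up to constants. The answer is not determined by the eigenvalues. Of two stationary kernels on $[0,1]$ with the same spectrum, one allows error $n^{-2s/(2s+1)}$ at constant sensitivity, while the other forces error $(\log n)^{-2s}$. We also bound the test itself, for every fitting procedure and without assuming accuracy. For the worst bounded kernel, the smallest covariance it can detect is $(\varepsilon^2n)^{-1/3}$, up to a logarithmic factor.

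## 1 Introduction

A conditional independence (CI) test decides from $n$ samples of $(X,Y,Z)$ whether $X\perp\!\!\!\perp Y\mid Z$. No test has both validity and nontrivial power over all continuous distributions, so the null hypothesis has to be restricted [21]. The GCM of Shah and Peters [21] asks that $f(z)=\mathbb E[X\mid Z=z]$ and $g(z)=\mathbb E[Y\mid Z=z]$ can be fitted well. If the mean squared errors satisfy $A_fA_g=o(1/n)$, it detects $\rho_P=\mathbb E[\operatorname{cov}(X,Y\mid Z)]$ at scale $n^{-1/2}$. Their main example is kernel ridge regression (KRR), with $f$ and $g$ in a reproducing kernel Hilbert space (RKHS).

Kalemaj, Kasiviswanathan and Ramdas [15] make this test $\varepsilon$-differentially private (DP) by perturbing each residual product. Suppose that the fit is good in the above sense and that the vector of residual products has constant $\ell_1$-sensitivity $\Delta$. They show that privacy then costs only a factor $O(1/\varepsilon^2)$ in sample size. They leave open which fitting procedures have constant sensitivity.

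These two hypotheses compete. The sensitivity bound in [15] for KRR grows like $\lambda^{-2}$ as the ridge parameter $\lambda$ tends to $0$, while the accuracy guarantee needs $\lambda\to0$. We show that, in general, no choice of fitting procedure removes this conflict, and we determine what it costs.

**Our Contributions.** Our first result (Section 3) reduces regression under a sensitivity constraint to a convex program over linear smoothers. The program gives a lower bound for every kernel and every procedure, linear or not. It is attained up to constants for invariant kernels, such as stationary kernels on a torus and Gaussian kernels on a sphere. We solve it for a lacunary kernel that has the eigenvalues of a Sobolev kernel. For this kernel, no procedure with residuals of bounded sensitivity is a good fit.

This does not yet limit the test, because a larger $\Delta$ is allowed and privacy noise can mask a poor fit. Our second result (Section 4) therefore assumes only that the private GCM has level and power. It bounds from below the covariance that the test detects, and explicit procedures match the bound up to a factor $\log n$.

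| Kernel | Best error at a large constant $\Delta$ | Best detection rate of the private GCM |
|---|---|---|
| Sobolev, eigenvalues $\asymp j^{-2s}$ | $O(n^{-2s/(2s+1)})$ | $O((\varepsilon^2n)^{-1/2})$ |
| Lacunary, same eigenvalues | $\Theta((\log n)^{-2s})$ | $\widetilde\Theta((\varepsilon^2n)^{-2s/(4s+1)})$ |
| Worst bounded kernel | $\Theta(1/\log n)$ | $\widetilde\Theta((\varepsilon^2n)^{-1/3})$ |

The worst case is attained in high dimension by the Gaussian kernel, which is the kernel used in the experiments of [15].

### 1.1 Related Work

**Private Testing.** The closest work is [15], whose sensitivity bound comes from Kusner et al. [18]. Lebeda et al. [19] reduce the sensitivity of black-box regressions by averaging over folds. These works give upper bounds. Minimax rates are known for private two-sample testing, independence testing and signal detection [13, 16, 17]. We know of no earlier lower bound for the private GCM.

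**Stability and Accuracy.** Chakraborty, Luo and Barber [5] study minimax estimation under stability constraints in the Euclidean norm. Their general lower bounds compare two distributions. Iverson et al. [14] study the empirical sensitivity of mean estimators. Our obstruction is different: it comes from the $\ell_1$ norm and involves many directions at once.

**Sources of the Techniques.** Near-optimality of linear estimators without a sensitivity constraint is classical [7], and our linearization uses the integration by parts behind the van Trees inequality [12]. Lemma 3.3 is a Hilbert–Schmidt analogue of a known fact: a bounded operator on $L_1$ that fixes $d$ Rademacher functions has rank exponential in $d$ [10]. The bound for the test uses a norm comparison of the kind due to Kashin and to Garnaev and Gluskin [11].

The weights in Algorithm 2 solve the equations of the Choo–Siow matching model [6]. They serve a purpose similar to stable degree reduction in node privacy [1]. One of our procedures uses the Gaussian-channel view of stochastic localization [9] and is related to covariance loss [3]. Another combines a matching loss [2] with the stability argument of Bousquet and Elisseeff [4].

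## 2 Preliminaries

**Notation.** We take $n\ge3$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except that they may depend on $s$ in statements involving $s$. The map $\operatorname{clip}$ is the projection onto $[-1,1]$, and $\Phi$ is the standard normal CDF.

### 2.1 Kernel Models

A *model* $(k,\mu)$ consists of a distribution $\mu$ for $Z$ and a measurable kernel $k$ with $k(z,z)\le1$ and separable RKHS $\mathcal H$. Let $\mathcal B$ be the unit ball of $\mathcal H$, so that $|f|\le1$ for $f\in\mathcal B$. The class $\mathcal P$ contains all distributions with $Z\sim\mu$, $|X|,|Y|\le1$ and $f,g\in\mathcal B$. The null hypothesis $\mathcal P_0\subset\mathcal P$ contains those with $X\perp\!\!\!\perp Y\mid Z$.

The model is *invariant* if a compact group acts continuously and transitively on the domain of $Z$ and preserves $k$ and $\mu$. We use three invariant models. Fix $s>1/2$, and let $\tau_j$ be proportional to $j^{-2s}$ with $\sum_j2\tau_j=1$.

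* The *Sobolev model* has $\mu$ uniform on $[0,1)$ and $k(z,z')=\sum_{j\ge1}2\tau_j\cos(2\pi j(z-z'))$.
* The *lacunary model* is the same, with the frequency $j$ replaced by $3^j$.
* The *Gaussian model* has $\mu$ uniform on the unit sphere of $\mathbb R^d$ and $k(z,z')=e^{-\|z-z'\|^2/2}$.

### 2.2 Sensitivity of Fitting Procedures

A *fitting procedure* $\mathcal F$ is a measurable map from $(z_i,x_i)_{i\le n}$ to fitted values $(\hat f_1,\dots,\hat f_n)$. It may depend on $n$, $\varepsilon$ and the model. Suppressing the $z_i$ from the notation, its residuals are $r_i(x)=x_i-\hat f_i$ and its residual products are $R_i=r_i(x)r_i(y)$.

The $\ell_1$-sensitivity of a vector is its largest $\ell_1$ change when one datapoint is replaced. By the *sensitivity of $\mathcal F$* we mean that of $R=(R_i)_{i\le n}$. If the fitted values lie in $[-1,1]$ and have $\ell_1$-sensitivity $\Lambda$, then $|r_i|\le2$, and so

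$$\text{the sensitivity of }\mathcal F\text{ is at most }4(\Lambda+2).\tag{1}$$

The *risk* of $\mathcal F$ is $\sup_{\mathcal P}\mathbb E A_f$, where $A_f=\frac1n\sum_i(\hat f_i-f(z_i))^2$. Let $A_n^*(\Delta)$ be the infimum of the risk over procedures of sensitivity at most $\Delta$.

### 2.3 The Private GCM

> **Algorithm 1: Private GCM [15]**
>
> **Input:** data, $\varepsilon$, a level $\alpha\in(0,1)$, a procedure $\mathcal F$, and a bound $\Delta>0$ on its sensitivity.
> 1. Apply $\mathcal F$ to $(z,x)$ and to $(z,y)$, and form $R$.
> 2. Draw independent Laplace variables $W_1,\dots,W_n$ of scale $\Delta/\varepsilon$.
> 3. Let $T$ be $\sqrt n$ times the mean of the $R_i+W_i$, divided by their standard deviation (with divisor $n$).
> 4. Reject if $|T|\ge q=\Phi^{-1}(1-\alpha/2)$.

The test is $\varepsilon$-DP by the Laplace mechanism [8]. It has *uniformly asymptotic level* if $\limsup_n\sup_{\mathcal P_0}\Pr[\text{reject}]\le\alpha$. We say that it *detects* $\rho_n$ if, in addition, its rejection probability tends to $1$ uniformly over $\{P\in\mathcal P:|\rho_P|\ge\rho_n\}$.

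The level $\alpha$ is fixed. The model, $\mathcal F$, $\Delta$ and $\varepsilon$ may vary with $n$, subject to $\varepsilon\le1$ and $\varepsilon^2n\to\infty$.

## 3 Accuracy of Low-Sensitivity Fitting Procedures

The proofs for this section are in Appendix A.

**The Convex Program.** A *smoother* is a function $G\in L^2(\mu\otimes\mu)$, acting by $(Gf)(z)=\int G(z,z')f(z')\,d\mu(z')$. With $L^2$ norms, define

$$J_n(G)=\sup_{f\in\mathcal B}\|Gf-f\|^2+\frac{\|G\|^2}{n},\qquad \operatorname{col}(G)=\operatorname*{ess\,sup}_{z'}\int|G(z,z')|\,d\mu(z).$$

Define $\operatorname{row}(G)$ by exchanging the two arguments, and set

$$\Psi_n(L)=\inf\{J_n(G):\operatorname{col}(G)\le L\}.$$

A bound on $\operatorname{col}(G)$ controls the influence of a datapoint on a typical dataset. Privacy requires control on every dataset, which the following reweighting provides.

> **Algorithm 2: Balanced smoother**
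>
> **Input:** $(z_i,x_i)_{i\le n}$, a smoother $G$, and $L\ge1$.
> 1. Set $a_{ij}=\dfrac{|G(z_i,z_j)|+|G(z_j,z_i)|}{4L(n-1)}$ for $i\ne j$, and $a_{ii}=0$.
> 2. Let $w\in[0,1]^n$ be the unique solution of $w_i(1+\sum_ja_{ij}w_j)=1$. Set $u_i=\min\{1,2w_i\}$.
> 3. Output $\hat f_i=\operatorname{clip}\big(\frac1{n-1}\sum_{j\ne i}u_i^2u_j^2\,G(z_i,z_j)\,x_j\big)$.

**Theorem 3.1 (Characterization).**

1. *For every model and every $\Delta>0$, we have $A_n^*(\Delta)\ge\Psi_n(\Delta)/83$.*
2. *If $L\ge1$ and $\operatorname{row}(G),\operatorname{col}(G)\le L$, then Algorithm 2 has sensitivity at most $1032L$ and risk at most $28J_n(G)$.*
3. *For every invariant model and every $\Delta\ge1032$,*
$$\tfrac1{83}\Psi_n(\Delta)\le A_n^*(\Delta)\le28\,\Psi_n(\Delta/1032).$$

**Hard Kernels.** The program has a large value when $\mathcal H$ contains many functions that behave like independent coordinates.

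**Definition 3.2 (Subgaussian frame).** A *$(d,\tau)$-frame* is a map $\psi$ into $\mathbb R^d$ such that $\mathbb E[\psi(Z)\psi(Z)^\top]=I$, $\|\psi(z)\|^2=d$ for all $z$, and, for all $t\in\mathbb R^d$,

$$\mathbb Ee^{\langle t,\psi(Z)\rangle}\le e^{\|t\|^2},\qquad\|\langle t,\psi\rangle\|_{\mathcal H}^2\le\|t\|^2/\tau .$$

Taking $t=\psi(z)$ and evaluating at $z$ shows that $d\tau\le1$.

**Lemma 3.3.** *If the model has a $(d,\tau)$-frame, then*

$$\Psi_n(L)\ge\min\Big\{\frac\tau4,\ \frac d{256\,n}\,e^{d/(128L^2)}\Big\}.$$

*The lacunary model has a $(2p,\tau_p)$-frame for every $p\ge1$. The Gaussian model has a $(d,1/(ed))$-frame.*

Thus, at constant sensitivity, reaching error $c\tau$ takes a sample size exponential in $d$. For the lacunary model, this bound gives the whole trade-off.

**Theorem 3.4 (Same spectrum, different rates).** *Let $\Delta\ge4128$. In the Sobolev model, $A_n^*(\Delta)\le Cn^{-2s/(2s+1)}$. In the lacunary model,*

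$$A_n^*(\Delta)\asymp\Big[\Delta^2\log\Big(1+\frac{n^{1/(2s+1)}}{\Delta^2}\Big)\Big]^{-2s}.$$

**Corollary 3.5 (No good fit).** *In the lacunary model, consider any sequence of procedures whose residual vectors have bounded $\ell_1$-sensitivity. There are null distributions $P_n$ under which $A_fA_g=\Omega((\log n)^{-4s})$ with probability tending to $1$.*

Here $Z$ is one-dimensional with a known distribution, and the kernel is fixed, continuous and stationary. The theorems of [15] are conditional on a good fit and are not contradicted. The corollary shows that a good fit and residuals of bounded sensitivity need not be achievable together in an RKHS.

**Theorem 3.6 (Worst case).** *Let $\Delta\ge32$. For every model,*

$$A_n^*(\Delta)\le C\min\Big\{\frac1{\log n},\ \frac1{\Delta^2}+\frac1{\sqrt n}\Big\},$$

*and the procedures attaining this do not use $\mu$. In the Gaussian model with $d=\lceil128\Delta^2\log n\rceil$, we have $A_n^*(\Delta)\ge c/(\Delta^2\log n)$.*

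The second upper bound comes from *clipped KRR*. It outputs $\hat f_i=\operatorname{clip}(h(z_i))$, where $h\in\mathcal H$ minimizes the strongly convex objective

$$\frac\lambda2\|h\|_{\mathcal H}^2+\frac1n\sum_i\Big(\int_0^{h(z_i)}\operatorname{clip}(t)\,dt-x_ih(z_i)\Big).$$

Its sensitivity is at most $16+8\lambda^{-1/2}$, compared with the bound of order $\lambda^{-2}$ for KRR in [15].

## 4 Power of the Private GCM

We now drop every assumption about the quality of the fit. The procedure may overfit, rescale its residuals, or output values unrelated to $f$. As in Algorithm 1, the same procedure is applied to $X$ and to $Y$. The proofs are in Appendix B.

**Theorem 4.1 (Lower bound for every fitting procedure).** *Suppose that the model has a $(d_n,\tau_n)$-frame and that the private GCM detects $\rho_n>0$. Then, for all sufficiently large $n$,*

$$\rho_n\ge c\min\Big\{\tau_n,\ \frac{\sqrt{d_n}}{\varepsilon\sqrt n\,\log n}\Big\}.$$

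*In particular:*

1. *In the Gaussian model with $d=\lceil(\varepsilon^2n)^{1/3}\rceil$, we have $\rho_n\ge c(\varepsilon^2n)^{-1/3}/\log n$.*
2. *In the lacunary model, we have $\rho_n\ge c(\varepsilon^2n)^{-2s/(4s+1)}/\log n$.*

**Theorem 4.2 (Upper bounds).** *With a suitable $\mathcal F$ and $\Delta$, the private GCM detects $\rho_n$ in each of the following cases.*

1. *The model is arbitrary and $\rho_n(\varepsilon^2n)^{1/3}\to\infty$. Here $\mathcal F$ is clipped KRR.*
2. *The model is lacunary and $\rho_n(\varepsilon^2n)^{2s/(4s+1)}\to\infty$.*
3. *The model is Sobolev and $\rho_n(\varepsilon^2n)^{1/2}\to\infty$.*

**Discussion.** Balancing a bias of order $\lambda$ against noise calibrated to the bound $\lambda^{-2}$ of [15] gives the exponent $1/6$. Theorem 4.2 improves this to $1/3$. Theorem 4.1 shows that no fitting procedure improves it further.

The loss is caused by perturbing the residual products, and other private tests avoid it. For example, let $Q(v)=\min_{h\in2\mathcal B}\frac1n\sum_i(v_i-h(z_i))^2$. The statistic $(Q(x+y)-Q(x-y))/4$ has sensitivity at most $8/n$. Its population version is $\rho_P$, and the standard Rademacher bound for an RKHS ball gives it expected error $O(n^{-1/2})$. Adding Laplace noise yields a test with rate $n^{-1/2}+1/(\varepsilon n)$.

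## 5 Concluding Remarks

Whether residual perturbation keeps the root-$n$ rate depends on the eigenfunctions of the kernel as well as its eigenvalues. It does for Sobolev kernels, but the optimal exponent over all bounded kernels is $1/3$.

Three questions remain. Theorem 3.1 is two-sided only for invariant models. Theorems 4.1 and 4.2 differ by a factor $\log n$. Finally, the proof of Theorem 4.1 uses that both regressions run the same procedure, so it does not cover variants with two different procedures. The results of Section 3 do not have this last restriction.

## Appendix A: Proofs of Section 3

### A.1 Auxiliary Facts

The lower bounds use responses in $\{\pm1\}$. Section B.3 extends them to continuous responses.

Fix $z_1,\dots,z_n$. For $|f|\le1/2$, let $\mathbb E_f$ denote expectation over independent signs $x_j$ with means $f_j=f(z_j)$. For $F:\{\pm1\}^n\to\mathbb R$, let $\partial_jF(x)=(F(x^{j,+})-F(x^{j,-}))/2$, where $x^{j,\pm}$ is $x$ with coordinate $j$ set to $\pm1$.

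We use standard facts about the biased Fourier expansion [20, Chapter 8]. The products $e_I=\prod_{j\in I}(x_j-f_j)/(1-f_j^2)^{1/2}$ form an orthonormal basis. The coefficient of $F$ on $e_{\{j\}}$ is $(1-f_j^2)^{1/2}\,\mathbb E_f\partial_jF$. Moreover,

$$\frac{\partial\,\mathbb E_fF}{\partial f_j}=\mathbb E_f\partial_jF,\qquad\frac34\sum_j(\mathbb E_f\partial_jF)^2\le\operatorname{Var}_fF\le\sum_j\mathbb E_f(\partial_jF)^2.\tag{2}$$

Suppose that $\mathcal F$ has sensitivity at most $\Delta$. Flipping $x_j$ alone shows that

$$\sum_i|\partial_jr_i(x)|\,|r_i(y)|\le\Delta/2\qquad\text{for all }j\text{ and all }x,y\in\{\pm1\}^n.\tag{3}$$

Taking $y=x^{j,+}$ and $y=x^{j,-}$ gives

$$\sum_i(\partial_jr_i)^2\le\Delta/2,\qquad\sum_i|\partial_j(r_i^2)|\le\Delta.\tag{4}$$

**Lemma A.1 (Linearization).** *Let $\theta_1,\dots,\theta_d$ be independent with density $2\cos^2(\pi t)$ on $[-\frac12,\frac12]$. Suppose that $f_\theta=\sum_l\theta_lh_l$ always satisfies $|f_\theta|\le1/2$. Put $m_j=\mathbb E_\theta\mathbb E_{f_\theta}\partial_jF$. Then, for every $v\in\mathbb R^d$,*

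$$\mathbb E_\theta\big(\mathbb E_{f_\theta}F-\langle v,\theta\rangle\big)^2\ge\frac1{4\pi^2}\sum_l\Big(\sum_jm_jh_l(z_j)-v_l\Big)^2,\qquad\mathbb E_\theta\operatorname{Var}_{f_\theta}F\ge\frac34\|m\|_2^2.$$

*Proof.* Let $b(\theta)=\mathbb E_{f_\theta}F-\langle v,\theta\rangle$. The variables $s_l=2\pi\tan(\pi\theta_l)$ are orthogonal and have second moment $4\pi^2$. Integration by parts and (2) give

$$\mathbb E[bs_l]=\mathbb E[\partial b/\partial\theta_l]=\sum_jm_jh_l(z_j)-v_l.$$

The first claim is now Bessel's inequality. The second follows from (2) and Jensen's inequality. ∎

### A.2 Proof of Theorem 3.1

**Item 1.** Let $\mathcal F$ have sensitivity at most $\Delta$ and risk $A$. Fix a finitely supported probability measure $\Pi$ on $\mathcal B$. Diagonalizing $\int f\otimes f\,d\Pi$ gives orthogonal $h_1,\dots,h_d\in\mathcal H$ with $\sum_l\|h_l\|_{\mathcal H}^2\le1$ and

$$\int\|Gf-f\|^2\,d\Pi=\sum_l\|Gh_l-h_l\|^2\quad\text{for every }G.$$

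In particular, $\sum_lh_l(z)^2\le1$ and $\|f_\theta\|_{\mathcal H}\le1/2$.

*Step 1: a matrix.* Given the $z_i$, set $M_{ij}=\mathbb E_\theta\mathbb E_{f_\theta}\partial_j\hat f_i$. Define the cost of row $i$ by

$$\kappa_i(M)=\sum_l\Big(\sum_jM_{ij}h_l(z_j)-h_l(z_i)\Big)^2+\sum_jM_{ij}^2.$$

Lemma A.1, with $F=\hat f_i$ and $v_l=h_l(z_i)$, gives $\frac1n\sum_i\mathbb E\kappa_i(M)\le4\pi^2A$.

Call row $i$ *bad* if $\mathbb E_0|r_i|<1/2$. A bad row has $\mathbb E_0\hat f_i^2>1/4$. The risk bound at $f=0$ therefore shows that the expected fraction of bad rows is at most $4A$.

Obtain $M'$ from $M$ by zeroing the diagonal and the bad rows. A bad row now costs at most $1$. Any other row costs at most $2\kappa_i(M)$, since $\sum_lh_l(z_i)^2\le1$. Hence

$$\frac1n\sum_i\mathbb E\kappa_i(M')\le(8\pi^2+4)A\le83A.\tag{5}$$

For $i\ne j$ we have $\partial_j\hat f_i=-\partial_jr_i$. Averaging (3), with $y$ uniform and independent of $x$, gives

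$$\sum_i|M'_{ij}|\le2\sum_i\big(\mathbb E_\theta\mathbb E_{f_\theta}|\partial_jr_i|\big)\,\mathbb E_0|r_i|\le\Delta.\tag{6}$$

*Step 2: a smoother.* Set $G(z,z')=\frac1n\sum_{i\ne j}\mathbb E[M'_{ij}\mid z_i=z,z_j=z']$. By (6), $\operatorname{col}(G)\le\Delta$. By Cauchy–Schwarz, $\|G\|^2\le\sum_{i,j}\mathbb E(M'_{ij})^2$. Also,

$$(Gh)(z)=\frac1n\sum_i\mathbb E\Big[\sum_jM'_{ij}h(z_j)\Bigm|z_i=z\Big].$$

Jensen's inequality and (5) now give $\int\|Gf-f\|^2d\Pi+\|G\|^2/n\le83A$.

*Step 3: one smoother for all $\Pi$.* The set $\{G:\operatorname{col}(G)\le\Delta,\ \|G\|^2\le83An\}$ is convex and weakly compact. The objective in Step 2 is convex and weakly lower semicontinuous in $G$, and affine in $\Pi$. By the Kneser–Fan minimax theorem, some $G$ in this set has $J_n(G)\le83A$.

**Item 2.** *The weights.* For $m\in[0,1]^n$, consider the equations

$$w_i+\sum_ja_{ij}w_iw_j=m_i.$$

Brouwer's theorem, applied to $w\mapsto(m_i/(1+\sum_ja_{ij}w_j))_i$, gives a solution in $[0,1]^n$. Let $w,w'$ be solutions for $m,m'$, and put $s_i=\operatorname{sign}(w_i-w_i')$. Since $a$ is symmetric,

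$$\|w-w'\|_1+\frac12\sum_{i,j}a_{ij}(s_i+s_j)(w_iw_j-w_i'w_j')=\sum_is_i(m_i-m_i').$$

Every term of the double sum is nonnegative. Thus $\|w-w'\|_1\le\|m-m'\|_1$, which also proves uniqueness.

*Sensitivity.* Suppose that point $1$ is replaced. Take $m=(1,\dots,1)$ and $m'=(0,1,\dots,1)$. Then $\|u-u'\|_1\le2$. We also have $\sum_ja_{ij}u_iu_j\le4$, and likewise for $u'$. Therefore

$$\sum_{i,j}a_{ij}|u_i^2u_j^2-u_i'^2u_j'^2|\le\sum_{i,j}a_{ij}(u_iu_j+u_i'u_j')\big(|u_i-u_i'|+|u_j-u_j'|\big)\le32.$$

Using $u'$ in place of $u$ thus changes the output by at most $128L$ in $\ell_1$. The output with $u'$ does not depend on point $1$. So $\Lambda\le256L$, and (1) gives the claim.

*Risk.* Put $\nu=\|G\|^2/(n-1)$ and $D_i=\sum_ja_{ij}$. Then $\mathbb E[D_i\mid z_i]\le1/2$ and $\mathbb E\operatorname{Var}(D_i\mid z_i)\le\nu/(4L^2)$. It follows that

$$\Pr[D_i>1]\le\nu,\qquad\mathbb E(D_i-1)_+^2\le\nu/(4L^2).$$

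Since $w_j\ge1/(1+D_j)$, we have $1-u_j^2\le2(D_j-1)_+/(1+D_j)$. Hence $D_j(1-u_j^2)^2\le(D_j-1)_+^2$.

The unweighted estimate $\tilde f_i=\frac1{n-1}\sum_{j\ne i}G(z_i,z_j)x_j$ has mean squared error at most $\|Gf-f\|^2+\nu$. If $D_i\le1$, then $u_i=1$, and the squared difference between $\tilde f_i$ and the unclipped output is at most

$$16L^2\Big(\sum_ja_{ij}(1-u_j^2)\Big)^2\le16L^2\sum_ja_{ij}(1-u_j^2)^2.$$

Summed over $i$, this is at most $16L^2\sum_j(D_j-1)_+^2$, whose expectation is at most $4n\nu$. If $D_i>1$, the squared error is at most $4$. Altogether,

$$\mathbb EA_f\le2(\|Gf-f\|^2+\nu)+8\nu+4\nu\le28J_n(G).$$

**Item 3.** Suppose that $\operatorname{col}(G)\le L$. Let $\bar G(z,z')$ be the average of $G(\gamma z,\gamma z')$ over a Haar-random group element $\gamma$. Convexity and invariance give $J_n(\bar G)\le J_n(G)$. For each $z$, the point $\gamma z$ has law $\mu$. Hence both $\operatorname{row}(\bar G)$ and $\operatorname{col}(\bar G)$ are at most $\iint|G|\le L$. Apply Item 2. ∎

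### A.3 Proof of Lemma 3.3

Suppose that $\operatorname{col}(G)\le L$ and $J_n(G)<\tau/4$. Since $\sqrt\tau\psi_l\in\mathcal B$, we have $\langle G\psi_l,\psi_l\rangle\ge1/2$ for each $l$. With $K(z,z')=\langle\psi(z),\psi(z')\rangle$, this gives $\iint GK\ge d/2$.

Put $u=d/(4L)$. The region $|K|\le u$ contributes at most $d/4$ to this integral. By Cauchy–Schwarz,

$$d^2/16\le\|G\|^2\,\mathbb E[K^2\mathbf 1\{|K|>u\}].$$

The frame conditions give $\Pr[|K|>t]\le2e^{-t^2/(4d)}$. Integrating this tail bound,

$$\mathbb E[K^2\mathbf 1\{|K|>u\}]\le(2u^2+8d)e^{-u^2/(4d)}\le16d\,e^{-u^2/(8d)}.$$

Thus $\|G\|^2\ge(d/256)e^{d/(128L^2)}$.

*Lacunary model.* Take the functions $\sqrt2\cos(2\pi3^jz)$ and $\sqrt2\sin(2\pi3^jz)$ for $j\le p$. They are orthogonal in $\mathcal H$ with squared norms $1/\tau_j$, so only the exponential moment needs checking. Write $\langle t,\psi(z)\rangle=\sum_jb_jc_j(z)$, where $c_j(z)=\cos(2\pi3^jz+\varphi_j)$ and $\sum_jb_j^2=2\|t\|^2$. By convexity, $e^{b_jc_j}\le\cosh b_j+c_j\sinh b_j$. Every nonempty product of distinct $c_j$ has mean zero, because a signed sum of distinct powers of $3$ is nonzero. The exponential moment is therefore at most $\prod_j\cosh b_j\le e^{\|t\|^2}$.

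*Gaussian model.* Take $\psi(z)=\sqrt d\,z$. Its one-dimensional marginals are symmetric, and their even moments are at most those of a standard normal. The kernel $k(z,z')-e^{-1}\langle z,z'\rangle$ is positive semidefinite, so $\|\langle t,\psi\rangle\|_{\mathcal H}^2\le ed\|t\|^2$. ∎

### A.4 Proof of Theorem 3.4 and Corollary 3.5

**Sobolev model.** Let $F_p$ be the Fejér kernel, with Fourier coefficients $(1-|m|/p)_+$. Take $G(z,z')=(2F_{2p}-F_p)(z-z')$. Its row and column norms are at most $3$. Its Fourier coefficients lie in $[0,1]$, equal $1$ for $|m|\le p$, and vanish for $|m|\ge2p$. So $J_n(G)\le\tau_{p+1}+4p/n$. Choose $p=\lceil n^{1/(2s+1)}\rceil$ and apply Theorem 3.1.

**Lacunary model.** Put $y=n^{1/(2s+1)}/\Delta^2$, $\ell=\log(1+y)$ and $p_0=\Delta^2\ell$. Then $p_0\ge\log2$ and

$$p_0/n=p_0^{-2s}(\ell/y)^{2s+1},\qquad y/(1+y)\le\ell\le y/\sqrt{1+y}.$$

For the lower bound, use Lemma 3.3 with $p=\lceil64(2s+1)p_0\rceil$. We have $\tau_p\ge cp_0^{-2s}$ and

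$$\frac{2p}ne^{2p/(128\Delta^2)}\ge\frac{p_0}n(1+y)^{2s+1}\ge p_0^{-2s}.$$

For the upper bound, put $L=\Delta/1032$, $\eta=2/L\le1/2$ and $p=\lfloor L^2\ell/8\rfloor$. Use the smoother

$$G(z,z')=\frac1\eta\Big(\prod_{j\le p}\big(1+2\eta\cos(2\pi3^j(z-z'))\big)-1\Big).$$

The Riesz product inside is nonnegative and has mean $1$, so $\operatorname{row}(G),\operatorname{col}(G)\le L$. By uniqueness of balanced ternary expansions, the Fourier coefficient of $G$ at $\pm3^j$ is $1$ for $j\le p$ and $0$ for $j>p$. For the same reason,

$$\|G\|^2=\eta^{-2}\big((1+2\eta^2)^p-1\big)\le2pe^{2\eta^2p}\le2p_0(1+y).$$

Since $(1+y)(\ell/y)^{2s+1}\le1$, we get $J_n(G)\le\tau_{p+1}+2p_0^{-2s}\le Cp_0^{-2s}$. Theorem 3.1 converts both estimates into bounds on $A_n^*(\Delta)$.

**Corollary 3.5.** Clip the fitted values. This does not increase $A_f$, and by (1) the clipped procedure has bounded sensitivity. By Theorem 3.4, some law of $(X,Z)$ gives it $\mathbb EA_f=\Omega((\log n)^{-2s})$. One datapoint changes this $A_f$ by $O(1/n)$, so its variance is $O(1/n)$ by the Efron–Stein inequality. Let $Y$ be an independent copy of $X$ given $Z$, and apply Chebyshev's inequality to $A_f$ and $A_g$. ∎

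### A.5 Proof of Theorem 3.6

The lower bound follows from Theorem 3.1 and Lemma 3.3. We give one procedure for each upper bound.

**Clipped KRR.** The minimizer satisfies

$$\lambda h+\frac1n\sum_i(\hat f_i-x_i)k(z_i,\cdot)=0.\tag{7}$$

We use the inequality $(\operatorname{clip}a-\operatorname{clip}b)(a-b)\ge(\operatorname{clip}a-\operatorname{clip}b)^2$. Let $h'$ be the minimizer after point $1$ is replaced, and put $e=h-h'$. Subtracting the two versions of (7) and pairing with $e$ gives

$$n\lambda\|e\|_{\mathcal H}^2+\sum_{i\ge2}(\hat f_i-\hat f_i')^2\le4\|e\|_{\mathcal H}.$$

Consequently,

$$\|e\|_{\mathcal H}\le\frac4{n\lambda},\qquad\sum_{i\ge2}(\hat f_i-\hat f_i')^2\le\frac4{n\lambda}.\tag{8}$$

So $\Lambda\le2+2\lambda^{-1/2}$, and the sensitivity is at most $16+8\lambda^{-1/2}$.

For the risk, let $\zeta=\frac1n\sum_i(x_i-f(z_i))k(z_i,\cdot)$. It has mean zero, and $\mathbb E\|\zeta\|_{\mathcal H}^2\le1/n$. Pairing (7) with $h-f$ gives

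$$A_f\le\langle\zeta-\lambda f,h-f\rangle_{\mathcal H}-\lambda\|h-f\|_{\mathcal H}^2\le\frac{\|\zeta-\lambda f\|_{\mathcal H}^2}{4\lambda}.$$

The risk is thus at most $\lambda/4+1/(4\lambda n)$. Choose $\lambda=\max\{256/\Delta^2,n^{-1/2}\}$.

**Posterior averaging.** Choose vectors $\phi_i$ with $\langle\phi_i,\phi_j\rangle=k(z_i,z_j)$, and let $N$ be a standard Gaussian vector. Set

$$L_i=e^{\sqrt t\langle N,\phi_i\rangle-t\|\phi_i\|^2/2},\qquad M_{ij}=\mathbb E_N\frac{L_iL_j}{\sum_lL_l},\qquad\hat f=Mx.$$

The matrix $M$ depends only on the Gram matrix. It is positive semidefinite, and it is doubly stochastic because $\mathbb E_NL_i=1$. Hence $0\preceq M\preceq I$.

*Sensitivity.* Deleting point $1$ changes the weighted mean $\sum_jL_jx_j/\sum_lL_l$ by at most $2L_1/\sum_lL_l$. The other fitted values therefore change by at most $2\mathbb E_NL_1=2$ in total. For a replacement this gives $\Lambda\le6$, so the sensitivity is at most $32$.

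*Bias.* Write $f(z_i)=\langle\beta,\phi_i\rangle$ with $\|\beta\|\le1$, and let $\mathbf f=(f(z_i))_i$. The squared bias is

$$\tfrac1n\|(I-M)\mathbf f\|^2\le\tfrac1n\mathbf f^\top(I-M)\mathbf f.$$

For a uniform index $J$, the right side is the mean squared error of the posterior mean of $f(z_J)$ given $N'=\sqrt t\phi_J+N$. The competing estimate $\langle\beta,N'\rangle/\sqrt t$ shows that this error is at most $1/t$.

*Variance.* We have $1/\sum_lL_l\le n^{-2}\sum_l1/L_l$ and $\mathbb E_N[L_i^2/L_l]=e^{t\|\phi_i-\phi_l\|^2}\le e^{4t}$. The variance term is therefore at most $\|M\|_F^2/n\le\operatorname{tr}(M)/n\le e^{4t}/n$.

Choosing $t=(\log n)/8$ gives risk at most $8/\log n+n^{-1/2}$. ∎

## Appendix B: Proofs of Section 4

Put $S=\sum_iR_i$, $\sigma^2=2n\Delta^2/\varepsilon^2$ and $q_n=q/\sqrt{1+q^2/n}$. Rearranging $|T|\ge q$ shows that Algorithm 1 rejects exactly when

$$\Big|S+\sum_iW_i\Big|\ge q_n\|R+W\|_2.\tag{9}$$

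### B.1 Proof of Theorem 4.1

We show that level and power force the signal in $S$ to exceed both the bias and the noise, and then that the sensitivity constraint prevents this. Write $d,\tau,\rho$ for $d_n,\tau_n,\rho_n$.

**Lemma B.1 (From rejection probabilities to means).** *Let $t=(\sigma^2+\|R\|_2^2)^{1/2}$ and $\bar t_P=(\mathbb E_Pt^2)^{1/2}$. Define*

$$h(P)=\big(|\mathbb E_PS|-q_n\bar t_P\big)/\sigma.$$

*If the test detects $\rho_n$, then $\limsup_n\sup_{\mathcal P_0}h(P)<\infty$ and $\inf_{|\rho_P|\ge\rho_n}h(P)\to\infty$.*

*Proof.* Condition on the data, and put $b=\Delta/\varepsilon$. The variable $\|R+W\|_2^2$ has mean $t^2$ and variance $8b^2\|R\|_2^2+20nb^4\le10b^2t^2$. Hence $\mathbb E(\|R+W\|_2-t)^2\le10b^2=5\sigma^2/n$. Also, $\sum_iW_i/\sigma$ is asymptotically standard normal. Let $H=(|S|-q_nt)/\sigma$. By (9), uniformly in the data,

$$\Pr[\text{accept}\mid\text{data}]=\Phi(-H)-\Phi(-H-2q_nt/\sigma)+o(1).$$

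The interval here has length at least $2q_n$, and its left endpoint is at most $-q_n$. For each fixed $a>0$ we obtain two bounds.

* If $H\ge a$, the acceptance probability is at most $\Phi(-a)+o(1)$.
* If $H\le a$, it is at least $\Phi(-a)-\Phi(-a-q)-o(1)$.

One datapoint changes each of $S$ and $t$ by at most $\Delta$. By the Efron–Stein inequality, both have variance at most $n\Delta^2/2\le\sigma^2/4$. Since $\mathbb E(t-\bar t_P)^2\le2\operatorname{Var}t$, we get $\mathbb E_P|H-h(P)|\le1+q$.

Now apply Markov's inequality. If $h(P)\to\infty$ along a subsequence of nulls, the type-I error tends to $1$. If $h(P)$ stays bounded above along a subsequence of alternatives, the power stays bounded away from $1$. ∎

For fixed $z_1,\dots,z_n$ and $|f|\le1/2$, define the *bias* $B(f)$ and the *gain* $V(f)$ by

$$B(f)=\sum_i(\mathbb E_fr_i)^2,\qquad M_{ij}(f)=\mathbb E_f\partial_jr_i,\qquad V(f)=\|M(f)\|_F^2.$$

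Let $f_\theta=\sqrt{\tau/d}\,\langle\theta,\psi\rangle$, with $\theta$ as in Lemma A.1. Then $\|f_\theta\|_{\mathcal H}\le1/2$.

**Lemma B.2 (Gain requires bias or sensitivity).** *With expectations over $\theta$ and the $z_i$,*

$$\mathbb EV(f_\theta)\le\frac C\tau\,\mathbb EB(f_\theta)+\frac{Cn\Delta\log n}{\sqrt d}.$$

*Proof.* Let $\bar M=\mathbb E_\theta M(f_\theta)$ and $M^0=M(0)$, with rows $\bar m_i$ and $m_i^0$. Let $\Gamma$ be the $d\times n$ matrix with columns $\psi(z_j)/\sqrt d$.

*Step 1: bias.* Lemma A.1 with $F=r_i$ and $v=0$ gives

$$\sum_i\|\Gamma\bar m_i\|_2^2\le\frac{4\pi^2}\tau\,\mathbb E_\theta B(f_\theta).\tag{10}$$

*Step 2: $M(f_\theta)$ is close to $M^0$.* Couple uniform signs $x_j$ with signs $x_j'$ of mean $f_j$, independently over $j$, so that $\Pr[x_j\ne x_j']=|f_j|/2$. Then

$$\mathbb E[(r_i(x')-r_i(x))x_j]=(1-|f_j|)M_{ij}(f)-M^0_{ij}.$$

Apply (3) along a path from $x$ to $x'$, once with $y=x$ and once with $y=x'$. This gives

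$$\sum_i(r_i(x')-r_i(x))^2\le2\Delta\,|\{j:x_j\ne x_j'\}|.$$

By Bessel's inequality, $\sum_{i,j}((1-|f_j|)M_{ij}(f)-M^0_{ij})^2\le\Delta\sum_j|f_j|$. By (4), $\sum_{i,j}f_j^2M_{ij}(f)^2\le\frac\Delta2\sum_jf_j^2$. Together, these give $\|M(f)-M^0\|_F^2\le3\Delta\sum_j|f_j|$. Since $\mathbb E_\theta|f_\theta(z)|\le\sqrt\tau/2$ and $\tau\le1/d$,

$$\|\bar M-M^0\|_F^2\le\mathbb E_\theta\|M(f_\theta)-M^0\|_F^2\le2n\Delta/\sqrt d.\tag{11}$$

*Step 3: sensitivity.* Averaging (3) over $x$ and summing over $j$ gives $\sum_i\|\bar m_i\|_1|r_i(y)|\le n\Delta/2$ for every $y$. Since $M^0_{ij}=\mathbb E_0[r_i(y)y_j]$, there are unit vectors $v_i$ with $\|m_i^0\|_2=\mathbb E_0[r_i(y)\langle v_i,y\rangle]$. Hence

$$\sum_i\|\bar m_i\|_1\|m_i^0\|_2\le\frac{n\Delta}2\,\mathbb E_0\max_i|\langle v_i,y\rangle|\le Cn\Delta\sqrt{\log n}.\tag{12}$$

*Step 4: restricted isometry.* We use the following result [22, Theorem 5.65]. Suppose that $\sqrt d\,\Gamma$ has independent isotropic subgaussian columns of norm exactly $\sqrt d$, that $1\le p\le n$, and that $d\ge Cp\log(en/p)$. Then, with probability at least $1-2e^{-cd}$, every $p$-sparse $v$ satisfies $\frac12\|v\|_2^2\le\|\Gamma v\|_2^2\le\frac32\|v\|_2^2$. The constants depend only on the subgaussian constant.

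Take $p=\min\{n,\lfloor cd/\log n\rfloor\}$. On this event, every $v\in\mathbb R^n$ satisfies

$$\|v\|_2\le\sqrt2\,\|\Gamma v\|_2+C\sqrt{(\log n)/d}\;\|v\|_1.\tag{13}$$

This is immediate if $p=0$ or $p=n$. Otherwise, split $v$ into blocks of $p$ coordinates in order of decreasing magnitude. The $\ell_2$ norms of all blocks after the first sum to at most $\|v\|_1/\sqrt p$. Applying the isometry bounds to each block gives (13).

*Step 5: conclusion.* On the event of Step 4, inequalities (12) and (13) give

$$\begin{aligned}\|M^0\|_F^2&\le\sum_i\|\bar m_i\|_2\|m_i^0\|_2+\|M^0-\bar M\|_F\|M^0\|_F\\&\le\Big[\Big(2\sum_i\|\Gamma\bar m_i\|_2^2\Big)^{1/2}+\|M^0-\bar M\|_F\Big]\|M^0\|_F+\frac{Cn\Delta\log n}{\sqrt d}.\end{aligned}$$

Solving this quadratic inequality and using (10) and (11), we get

$$\|M^0\|_F^2\le\frac C\tau\,\mathbb E_\theta B(f_\theta)+\frac{Cn\Delta\log n}{\sqrt d}.$$

By (11), a bound of the same form holds for $\mathbb E_\theta V(f_\theta)$. Outside the event, (4) gives $V\le n\Delta/2$. This contributes at most $n\Delta e^{-cd}\le Cn\Delta/\sqrt d$ to the expectation. ∎

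**Proof of the theorem.** Suppose that $\rho<c_0\min\{\tau,\sqrt d/(\varepsilon\sqrt n\log n)\}$ for infinitely many $n$, where $c_0\le1/4$ is a small absolute constant. Consider only these $n$.

For $\|f\|_{\mathcal H}\le1/2$, define $P_f^1$ by

$$\Pr[X=x,Y=y\mid Z=z]=\frac{(1+xf(z))(1+yf(z))-\rho xy}4,\qquad x,y\in\{\pm1\}.$$

Define $P_f^0$ in the same way with $\rho=0$. Both distributions have conditional means $f,f$. The distribution $P_f^0$ is null, and $P_f^1$ has $\rho_P=-\rho$.

Given the $z_i$, expansion in the basis $e_I$ shows that, under $P_f^1$,

$$\mathbb E[F(x)F(y)]=\sum_I\langle F,e_I\rangle^2\prod_{j\in I}\frac{-\rho}{1-f_j^2}.\tag{14}$$

Under $P_f^0$, only the term $I=\emptyset$ remains.

First take $F=r_i$. The singletons contribute $-\rho\sum_jM_{ij}(f)^2$. The larger sets contribute at most $2\rho^2\operatorname{Var}_fr_i$ in absolute value. By (2) and (4), $\sum_i\operatorname{Var}_fr_i\le n\Delta/2$. Therefore

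$$\mathbb E_{P_f^0}S=\mathbb EB(f),\qquad\big|\mathbb E_{P_f^1}S-\mathbb EB(f)+\rho\,\mathbb EV(f)\big|\le\rho^2n\Delta\le\sigma/2.\tag{15}$$

The last step uses $\rho^2\le c_0^2\tau\sqrt d/(\varepsilon\sqrt n)\le c_0^2/(\varepsilon\sqrt n)$.

Next take $F=r_i^2$ in (14). By (2) and (4), the means of $\|R\|_2^2$ under the two distributions differ by at most $\mathbb E\sum_i\operatorname{Var}_f(r_i^2)\le n\Delta^2$. So $|\bar t_{P_f^1}-\bar t_{P_f^0}|\le\sigma$.

Lemma B.1 now implies that, for all large $n$ and simultaneously for all such $f$,

$$|\mathbb E_{P_f^1}S|\ge\mathbb E_{P_f^0}S+\sigma.$$

By (15), $|\mathbb EB(f)-\rho\,\mathbb EV(f)|\ge\mathbb EB(f)+\sigma/2$. Since $B,V\ge0$, this forces $\rho\,\mathbb EV(f)\ge2\,\mathbb EB(f)+\sigma/2$. Averaging over $f=f_\theta$ and applying Lemma B.2 gives

$$2\,\mathbb EB(f_\theta)+\frac\sigma2\le Cc_0\,\mathbb EB(f_\theta)+Cc_0\sigma.$$

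This is a contradiction when $c_0$ is small enough.

The two special cases follow from the frames in Lemma 3.3, with $p=\lceil(\varepsilon^2n)^{1/(4s+1)}\rceil$ in the lacunary model. ∎

### B.2 Proof of Theorem 4.2

**Lemma B.3.** *Let $\gamma=\Delta/(\varepsilon\sqrt n)$, where $\Delta\to\infty$. Suppose that the fitted values lie in $[-1,1]$, the risk is $o(\gamma)$, and changing $x_i$ changes $\hat f_i$ by $O(\gamma)$. Then the private GCM detects every $\rho_n$ with $\rho_n/\gamma\to\infty$.*

*Proof.* Note that $\sigma=\sqrt2\,n\gamma$ and $\|R\|_2\le4\sqrt n=o(\sigma)$. Thus $\|R+W\|_2/\sigma\to1$ in probability, uniformly over $\mathcal P$.

Put $\chi_i=x_i-f(z_i)$, $\xi_i=y_i-g(z_i)$, $u_i=f(z_i)-\hat f_i$ and $v_i=g(z_i)-\hat g_i$. Then

$$S=\sum_i\chi_i\xi_i+\sum_i\chi_iv_i+\sum_iu_i\xi_i+\sum_iu_iv_i.$$

By Cauchy–Schwarz, the last sum has expected absolute value $o(\sigma)$.

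Under the null, condition on $(y,z)$ or on $(x,z)$ as appropriate. Each of the first three sums then consists of independent, centered, bounded terms. So $\mathbb E|S|=O(\sqrt n)+o(\sigma)=o(\sigma)$, and (9) gives asymptotic level $\alpha$.

Under any $P\in\mathcal P$, replacing $y_i$ by $0$ changes $v_i$ by $O(\gamma)$ and makes it independent of $\chi_i$ given $z$. Hence $\mathbb E\chi_iv_i=O(\gamma)$, and similarly $\mathbb Eu_i\xi_i=O(\gamma)$. It follows that $\mathbb ES=n\rho_P+O(\sigma)$. Since $\operatorname{Var}S\le\sigma^2$, the power tends to $1$ by (9). All of these bounds are uniform in $P$. ∎

**Proof of the theorem.** Let $\gamma_0$ denote the rate in question, that is, the stated negative power of $\varepsilon^2n$. In each case we give a procedure with sensitivity at most $C\gamma_0\varepsilon\sqrt n$ and risk $O(\gamma_0)$, for which changing $x_i$ changes $\hat f_i$ by $O(\gamma_0)$. Lemma B.3 then applies with $\Delta=C\varepsilon\sqrt{n\rho_n\gamma_0}$ for large $n$.

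1. Use clipped KRR with $\lambda=\gamma_0=(\varepsilon^2n)^{-1/3}$. Then $\lambda^{-1/2}=\gamma_0\varepsilon\sqrt n$ and $1/(n\lambda)\le\lambda$. The three bounds follow from Section A.5, the last from (8).
2. Use Algorithm 2 with $G(z,z')=\sum_{j\le p}2\cos(2\pi3^j(z-z'))$ and $p=\lceil(\varepsilon^2n)^{1/(4s+1)}\rceil$. By Cauchy–Schwarz we may take $L=\sqrt{2p}$. Also, $J_n(G)\le\tau_{p+1}+2p/n=O(\gamma_0)$.
3. Use Algorithm 2 with the Sobolev smoother of Section A.4. Its sensitivity is constant and its risk is $O(n^{-1/2})$.

In the last two cases, $\hat f_i$ does not depend on $x_i$. ∎

### B.3 Continuous Responses

The results of [15] are stated for continuous responses. Our lower bounds hold for these too, with different constants. Multiply each sign by a magnitude that is uniform on $[1/2,1]$, independently across datapoints and between $X$ and $Y$. This preserves conditional independence. It multiplies conditional means by $3/4$ and conditional covariances by $9/16$.

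Let $\bar r_i$ and $\overline{r_i^2}$ be the averages of $r_i$ and $r_i^2$ over the magnitudes, viewed as functions of the signs. By Jensen's inequality, they satisfy (3) and (4) in place of $r_i$ and $r_i^2$. The proof of Theorem 4.1 goes through with these two functions in (14).

For Item 1 of Theorem 3.1, average the fitted values over the magnitudes and multiply by $4/3$. The resulting procedure on signs has residuals $\frac43\bar r_i$, so it satisfies (3) with $16\Delta/9$ in place of $\Delta$. Its mean squared error at $f$ is at most $16/9$ times that of the original procedure at $3f/4$. The proof of Item 1 uses only these two properties.
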